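# Maximal Cones of Pyramidally Solvable Matrices: Extremal Rays and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rudolf and Woeginger asked whether their additive characterization of Monge matrices extends to other cones on which the traveling salesman problem is well solved. We construct $2^{n-3}$ cones of symmetric $n\times n$ matrices, among them the Demidenko and the Van der Veen cone. Each contains the symmetric Monge matrices and is a maximal convex set of matrices with an optimal pyramidal tour. For large $n$, sixteen of these cones have $4^{n+O(\log n)}$ extremal rays, all spanned by 0-1 matrices, and the others have $2^{\Theta(n^2)}$. Some extremal rays of the Van der Veen cone need integer entries of size $2^{\Theta(n^2)}$, and every pointed rational polyhedral cone is isomorphic to a face of some Van der Veen cone. Rays and faces are taken modulo the lineality space.

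**Key Words:** Traveling salesman problem, pyramidal tour, Monge matrix, Demidenko matrix, Van der Veen matrix, extremal ray.

## 1 Introduction

Let $\chi$ color each of the cities $1,\dots,n$ red or blue, where $n\ge4$. We denote by $K_\chi$ the cone of symmetric matrices $C=(c_{ij})$ that satisfy, for all $i<j<k<l$,

$$c_{ij}+c_{kl}\le c_{ik}+c_{jl}\qquad\text{if }\chi(j)=\chi(k),\tag{1}$$

$$c_{ij}+c_{kl}\le c_{il}+c_{jk}\qquad\text{if }\chi(j)\ne\chi(k).\tag{2}$$

Every $K_\chi$ contains the symmetric Monge matrices. A constant coloring gives the *Demidenko matrices* [8], and an alternating coloring gives the *Van der Veen matrices* [12] (see Lemma 2.2). A tour is *pyramidal* if it runs from $1$ to $n$ in increasing order and returns in decreasing order. A matrix is *pyramidally solvable* if its traveling salesman problem (TSP) has an optimal pyramidal tour, which can then be found in $O(n^2)$ time. Demidenko and Van der Veen matrices are the two classical symmetric examples. For background see Burkard et al. [3], and for asymmetric generalizations see Baki and Kabadi [2].

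Rudolf and Woeginger [11] showed that the symmetric Monge matrices are generated, up to sum matrices, by $O(n^2)$ matrices with entries 0 and 1. They obtained Supnick's theorem on the TSP by inspecting these generators, and they proposed to treat other cones from the TSP literature in the same way. Equally short lists have since been found for Kalmanson matrices (Demidenko and Rudolf [9]) and for related classes (Çela, Deineko and Woeginger [4]). The complexity of the TSP under uniform four-point conditions was classified by Deineko, Klinz, Tiskin and Woeginger [6]. We know of no earlier count of the extremal rays of the Demidenko or the Van der Veen cone, and of no proof that these cones are maximal.

This note shows how far the proposal of [11] can be carried for the cones $K_\chi$. For $n\ge58$, a characterization by 0-1 matrices exists if and only if the cities $4,\dots,n-3$ all have the same color. In that case there are $4^{n+O(\log n)}$ extremal rays, and a single change of color in this range raises the number to $2^{\Theta(n^2)}$ (Theorem 2.6). The Van der Veen cones have arbitrary pointed rational cones as faces, and their integer generators need entries with $\Theta(n^2)$ bits (Theorem 3.4).

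One might hope to avoid these bounds by passing to a larger pyramidally solvable cone with simpler generators. This is impossible: every $K_\chi$ consists of pyramidally solvable matrices, and no larger convex set of symmetric matrices does (Theorems 4.1 and 4.2).

The closest earlier counting results concern the metric cone, which has $2^{\Theta(n^2)}$ extremal rays by Avis [1] and by Graham, Yao and Yao [10]. The result on faces is in the spirit of the universality theorem of De Loera and Onn [7] for transportation polytopes. Lemma 2.4 builds on the relation between Demidenko and anti-Robinson matrices (cf. [5]).

## 2 The Cones and Their Extremal Rays

All distance matrices are symmetric, and their diagonals are ignored. The *slack* $s_C(i,j,k,l)$ is the right side minus the left side of whichever of (1) and (2) applies. Two matrices are *equivalent* if they have the same slacks. For example, adding a *sum matrix* $(u_i+u_j)$ gives an equivalent matrix. Modulo equivalence $K_\chi$ is a pointed cone, and faces and extremal rays always refer to this quotient. Let $\rho(\chi)$ be the number of extremal rays.

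We say that $B$ *obeys* $C$ if every slack that vanishes for $C$ also vanishes for $B$. Writing $C$ as a sum of extremal matrices gives the following.

**Observation 2.1:** *If $C\in K_\chi$ has positive slack at some quadruple, then some extremal ray contains a matrix that obeys $C$ and has positive slack at this quadruple.* □

The inequalities with $k=j+1$ are called the *basic inequalities at gap $j$*, for $2\le j\le n-2$. Van der Veen matrices are usually defined by imposing (2) at every gap.

**Lemma 2.2:** *Every slack is a sum of basic slacks. Hence the basic inequalities define $K_\chi$.*

*Proof:* Let $i<j<k<k+1<l$. Put $p=i$ if $\chi(j)=\chi(k)$, and $p=j$ otherwise. Put $q=l$ if $\chi(k)=\chi(k+1)$, and $q=k+1$ otherwise. In each of the four cases, expanding gives

$$s_C(i,j,k+1,l)=s_C(i,j,k,q)+s_C(p,k,k+1,l).$$

Now use induction on the distance between the two middle indices. □

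**Lemma 2.3:** *For every $\chi$ we have $\rho(\chi)\le2^{3n^2}$. Every extremal ray is spanned by an integer matrix with entries of absolute value at most $2^{n^2/2}$.*

*Proof:* The slacks are linear forms in $N=\binom n2$ variables. Let $D\le N$ be their rank. For an extremal ray, choose $D-1$ independent slacks that vanish on it. Within the cone their sum vanishes only on this ray, so the sum determines the ray. Its coefficient vector is the difference of two nonnegative integer vectors with coordinate sum at most $2N$. Hence $\rho(\chi)\le\binom{3N}{N}^2\le2^{3n^2}$.

Next take one more slack that is positive on the ray. Set it equal to 1 and the chosen slacks equal to 0, and solve this system on a nonsingular $D\times D$ submatrix, with the other variables zero. By Cramer's rule, a positive multiple of the solution consists, up to sign, of zeros and minors of order $D-1$. All rows have Euclidean norm at most 2, so Hadamard's inequality bounds these minors by $2^{D-1}$. □

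**Lemma 2.4:** *Let $n\ge12$ and let $\chi$ be constant on $\{4,\dots,n-3\}$. Then every extremal ray of $K_\chi$ is spanned by a 0-1 matrix, and*

$$\mathrm{Cat}(n-10)-1\le\rho(\chi)\le2^{15}n^64^n,\qquad\text{where }\mathrm{Cat}(m)=\tfrac1{m+1}\tbinom{2m}{m}.$$

*Proof:* The basic inequalities fall into groups of the form

$$c_{xa}-c_{ya}\le c_{xb}-c_{yb}\qquad\forall a\in U,\ b\in W.$$

A gap $j$ of type (1) gives one group, with $(x,y)=(j,j+1)$, $U=\{1,\dots,j-1\}$ and $W=\{j+2,\dots,n\}$. A gap $j\in\{2,3\}$ of type (2) gives one group for each $i<j$, with $(x,y)=(i,j+1)$, $U=\{j\}$ and the same $W$. The gaps $n-3$ and $n-2$ are mirror images of these.

The pairs $\{x,y\}$ form a forest. Indeed, on $\{1,2,3,4\}$ they consist of one of the edges $13$ and $23$, together with either $34$ or both $14$ and $24$. The last four cities are symmetric, and in between lies the path from $4$ to $n-3$.

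For each group choose a number that separates its left sides from its right sides. Since the pairs form a forest, subtracting a suitable sum matrix moves all these numbers to zero. Then every group satisfies

$$c_{xa}\le c_{ya}\quad\text{and}\quad c_{yb}\le c_{xb}\qquad\forall a\in U,\ b\in W.\tag{3}$$

Conversely, (3) implies membership in $K_\chi$. A solution of (3) is a constant plus a nonnegative combination of the indicator matrices of its upper level sets, and these satisfy (3) as well. So every extremal ray is spanned by a 0-1 solution of (3).

In such a solution, the principal submatrix on $\{4,\dots,n-3\}$ is nondecreasing away from the diagonal. It is therefore described by one of at most $4^n$ lattice paths. Each of the six other rows is monotone on the columns $4,\dots,n-3$, and 15 entries remain. This proves the upper bound.

For the lower bound let $I=\{5,\dots,n-4\}$. Consider the nonzero 0-1 matrices $G$ that vanish outside $I\times I$, are nondecreasing away from the diagonal on $I\times I$, and have $g_{pq}=0$ for $|p-q|\le2$. There are $\mathrm{Cat}(n-10)-1$ such staircases.

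Let $Z^{(t)}$ be the *cut matrix* whose entry at $p<q$ is 1 if $p\le t<q$, and 0 otherwise. For every coloring, its basic slacks are 2 at gap $t$ and 0 at all other gaps. The basic slacks of $G$ are at least $-1$ at the gaps $4$ and $n-4$, and nonnegative elsewhere. Hence $C=G+Z^{(4)}+Z^{(n-4)}$ lies in $K_\chi$.

Let $B$ obey $C$. Then $s_B(1,j,j+1,n)=0$ whenever $j,j+1\in I$. After subtracting a sum matrix we may therefore assume $b_{1j}=b_{jn}=0$ for all $j\in I$. Now

$$s_B(p,j,j+1,n)=b_{p,j+1}-b_{pj},\qquad s_B(1,j,j+1,q)=b_{jq}-b_{j+1,q}.$$

Thus adjacent entries in the upper triangle of $I\times I$ that agree in $G$ also agree in $B$. The zeros of $G$ in this triangle are connected, and so are the ones. Hence $B=\lambda G+\mu$ there, where $\lambda$ is one of the slacks. By Observation 2.1 some extremal $B$ has $\lambda>0$, and its ray determines $G$. □

**Lemma 2.5:** *Let $n\ge58$ and $m=\lfloor(n-10)/16\rfloor$, and let $\chi$ be nonconstant on $\{4,\dots,n-3\}$. Then $K_\chi$ has at least $2^{m^2/2}$ extremal rays that are not spanned by 0-1 matrices.*

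*Proof:* Let $\chi(j)\ne\chi(j+1)$ with $4\le j\le n-4$. By reversing the numbering we may assume $j\le n/2$. Interchanging the cities 1 and 2 switches the type of gap 2 and preserves the conditions at all other gaps, so we may also assume $\chi(2)=\chi(3)$. At least $(n-2)/4\ge4m+2$ cities beyond $j+1$ share a color. Among them choose

$$x_0<\dots<x_{2m}<y_1<\dots<y_{2m}<z,$$

and let $h\in\{j,j+1\}$ have the other color.

*(Step 1: patterns).* A *pattern* is a matrix $A=(a_{pq})$, $0\le p\le2m$, $1\le q\le2m$, whose even rows are

$$a_{2e,q}=\max\{0,\lfloor(q-e)/2\rfloor\},$$

and in which each entry of an odd row equals its upper or its lower neighbor. The rows $2e$ and $2e+2$ differ exactly in the columns $e+2r$ with $r\ge1$, where they contain $r$ and $r-1$. For each $e<m$ there are at least $m/2$ such columns. So there are at least $2^{m^2/2}$ patterns.

In column $e+2r+1$, $r\ge0$, the rows $2e$, $2e+1$ and $2e+2$ all contain $r$. It follows that a pattern is nondecreasing in $q$ and nonincreasing in $p$. Moreover, every entry is joined to row 0 by a path of adjacent equal entries: from an entry $r$ in row $2e+2$, move horizontally to column $e+2r+1$, then up to row $2e$, and repeat.

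*(Step 2: a matrix for each pattern).* On the cities $2,3,x_p,y_q$ define

$$c_{2x_p}=1,\qquad c_{2y_q}=\lfloor q/2\rfloor+1,\qquad c_{3y_q}=\lceil q/2\rceil,\qquad c_{x_py_q}=a_{pq},$$

and let all other entries be zero. Since $A$ is monotone and $a_{0q}=\lfloor q/2\rfloor$, this matrix is *superadditive*: it is nonnegative, and $c_{uw}\ge c_{uv}+c_{vw}$ for $u<v<w$.

Make city 1 a copy of city 2, and make the cities $4,\dots,x_0-1$ copies of $x_0$. Make every remaining city a copy of the last $x_p$ or $y_q$ before it. Copies of one city have mutual distance zero. The resulting $n\times n$ matrix $C_A$ is still superadditive. A superadditive matrix satisfies both (1) and (2) for every quadruple, so $C_A\in K_\chi$.

*(Step 3: the pattern is inherited by an extremal ray).* Call $B$ *normalized* if $b_{12}=b_{13}$, if $b_{1x_p}$ does not depend on $p$, and if $b_{y_qz}$ does not depend on $q$. Every matrix can be normalized by adding a sum matrix, and $C_A$ is normalized. With $\gamma_i=b_{ih}-b_{hx_0}$, a normalized matrix satisfies

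$$\begin{aligned}
s_B(1,2,3,y_q)&=b_{2y_q}-b_{3y_q},\\
s_B(1,x_p,x_{p+1},y_q)&=b_{x_py_q}-b_{x_{p+1}y_q},\\
s_B(i,y_q,y_{q'},z)&=b_{iy_{q'}}-b_{iy_q}&&(i<y_1,\ q<q'),\\
s_B(i,h,x_0,y_q)&=b_{iy_q}-b_{x_0y_q}-\gamma_i&&(i=2,3).
\end{aligned}$$

Let $B$ be normalized and obey $C_A$. For odd $q$, the vanishing slacks of $C_A$ give

$$b_{x_0y_q}+\gamma_2=b_{2y_q}=b_{3y_q}=b_{3y_{q+1}}=b_{x_0y_{q+1}}+\gamma_3.$$

For even $q<2m$ they give $b_{x_0y_q}=b_{x_0y_{q+1}}$. Hence $b_{x_0y_q}=\lambda a_{0q}+\mu$, with $\lambda=\gamma_2-\gamma_3$ and some constant $\mu$. Adjacent entries that agree in $A$ also agree in $B$, so Step 1 yields

$$b_{x_py_q}=\lambda a_{pq}+\mu\qquad\forall p,q.$$

Since $\lambda=s_B(x_0,y_1,y_2,z)$, Observation 2.1 provides an extremal $B$ with $\lambda>0$. Its ray determines $A$. Finally, $B$ has the slacks $\lambda$ and $s_B(x_0,y_1,y_{2m},z)=m\lambda$ with $m\ge3$, whereas every positive slack of a 0-1 matrix is 1 or 2. □

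The cone $K_\chi$ depends only on the types of the $n-3$ gaps, and different types give different cones (Theorem 4.2). The hypothesis of Lemma 2.4 leaves four gaps free. The last three lemmas therefore combine as follows.

**Theorem 2.6:** (Number of extremal rays). *Let $n\ge58$.*

(i) *The sixteen cones $K_\chi$ with $\chi$ constant on $\{4,\dots,n-3\}$ have $4^{n+O(\log n)}$ extremal rays, all spanned by 0-1 matrices. The Demidenko cone is one of them.*

(ii) *Every other cone $K_\chi$ has $2^{\Theta(n^2)}$ extremal rays, and $2^{\Theta(n^2)}$ of these are not spanned by 0-1 matrices. The Van der Veen cone is one of them.*

*The implied constants do not depend on $\chi$.* □

## 3 The Cone of Van der Veen Matrices

Let $\mathcal V_n$ be the cone of $n\times n$ Van der Veen matrices. Let $D_k$ be the polytope of all functions $\delta:\{1,\dots,k\}^2\to[0,1]$, not necessarily symmetric, with $\delta(x,x)=0$ and

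$$\delta(x,z)\le\delta(x,y)+\delta(y,z)\qquad\forall x,y,z.$$

We first find $D_k$ inside $\mathcal V_n$, and then carry out two constructions in $D_k$.

**Lemma 3.1:** *For $n\ge3k+7$, a face of $\mathcal V_n$ is linearly isomorphic to the cone $\{(t,\delta):t\ge0,\ \delta\in tD_k\}$. Under this isomorphism every coordinate $\delta(x,y)$ is a slack.*

*Proof:* Consider real functions $f$ on the pairs $(a,b)$ of $\{0,\dots,n\}$ with $b\ge a+2$. For $b\ge a+2$ and $c\ge b+2$, call $f(a,b)+f(b,c)-f(a,c)$ the *defect* of $(a,b,c)$. Adding a potential $\pi(b)-\pi(a)$ to $f$ changes no defect.

A sum matrix brings any $C$ to the form $c_{j,j+1}=0$ for all $j$, and a potential brings any $f$ to the form $f(a,a+2)=0$ for all $a$. These normal forms correspond under $f(i-1,l)=-c_{il}$, and $s_C(i,j,j+1,l)$ becomes the defect of $(i-1,j,l)$. By Lemma 2.2, we may thus identify $\mathcal V_n$ with the cone of nonnegative defect vectors.

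Put $\kappa=k+2$ and give the point $a$ the *label* $a\bmod\kappa$. Consider the face on which the defect of $(a,b,c)$ vanishes whenever $a$ and $b$, or $b$ and $c$, have the same label. Choose the potential so that $f(a,a+\kappa)=0$ for all $a$. Then $f(a-\kappa,b)=f(a,b)=f(a,b+\kappa)$ whenever the new point is in range. So $f(a,b)$ is a function $\delta$ of the two labels, and $\delta(x,x)=0$. Since $n\ge3\kappa+1$, every triple of labels occurs. Hence the face consists exactly of the defect vectors of those real functions $\delta$ with zero diagonal that satisfy all triangle inequalities.

By a potential on the labels we arrange $\delta(0,x)=0$ for all $x$. Then $\delta(x,y)$ is the defect of the labels $(0,x,y)$, and in particular it is nonnegative. Write $\omega=k+1$ and $t=\delta(\omega,0)$. Pass to the subface on which the defects of $(0,x,\omega)$, $(x,\omega,0)$ and $(\omega,0,x)$ vanish for $1\le x\le k$. This means

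$$\delta(x,\omega)=0,\qquad\delta(x,0)=\delta(\omega,x)=t.$$

The triple $(x,0,y)$ now gives $\delta(x,y)\le t$. Conversely, suppose that all values lie in $[0,t]$. A nontrivial triangle inequality involving $0$ or $\omega$ has either zero on its left side or a term $t$ on its right side, so it holds. The only remaining condition is that $\delta$, restricted to $\{1,\dots,k\}$, lies in $tD_k$. □

**Lemma 3.2:** *Let $A$ be an $m\times d$ matrix with entries 0 and 1 and no zero column, and let $k=m+3d+1$. Then $P=\{\xi\ge0:A\xi=\mathbf 1\}$ is affinely isomorphic to a face of $D_k$.*

*Proof:* Name the points $u_1,\dots,u_m$, $v_0,\dots,v_d$, and $w_j^0,w_j^1$ for $1\le j\le d$. Write $\xi_j=\delta(v_{j-1},w_j^1)$. Define a face by the following equations, for $1\le r\le m$ and $1\le j\le d$.

(i) $\delta(u_r,v_0)=0$ and $\delta(u_r,v_d)=1$.

(ii) $\delta(v_j,w_j^0)=\delta(v_j,w_j^1)=\delta(v_{j-1},w_j^0)=0$.

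(iii) For $w=w_j^{a_{rj}}$, the triangle inequalities of $(u_r,v_{j-1},w)$ and $(u_r,v_j,w)$ are tight. For $w=w_j^{1-a_{rj}}$, we have $\delta(u_r,w)=0$.

(iv) $\delta=1$ on all pairs of distinct points that are not of the form $(u,v)$, $(u,w)$, $(v_{j-1},w_j^\varepsilon)$ or $(v_j,w_j^\varepsilon)$.

On this face,

$$\delta(u_r,v_j)=\delta(u_r,w_j^{a_{rj}})=\delta(u_r,v_{j-1})+a_{rj}\xi_j.$$

Thus all coordinates are affine functions of $\xi$, and $\xi\in P$ by (i).

Conversely, every $\xi\in P$ gives values in $[0,1]$. A triangle inequality can then fail only on three distinct points for which both terms on the right are less than 1. By (iv), this leaves the triples $(u_r,v,w_j^\varepsilon)$ with $v\in\{v_{j-1},v_j\}$. For these, either equality holds or the left side is zero. □

Let $F_0=0$, $F_1=F_2=1,\dots$ be the Fibonacci numbers. They satisfy $F_{t+3}=2F_{t+2}-F_t$. The next construction enforces $r^2$ steps of this recurrence with only $O(r)$ points.

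**Lemma 3.3:** *For $r\ge6$ and $k=19r-2$, some vertex of $D_k$ has two positive coordinates with ratio $F_{r^2+2}$.*

*Proof:* We build an acyclic digraph with nonnegative arc lengths in three parts.

(a) Take points $\alpha_i$ for $0\le i<r$ and $\beta_j$ for $0\le j\le r$. For $t=i+rj$, let $e_t$ be an arc from $\alpha_i$ to $\beta_j$ of length $F_t$.

(b) Take points $u_i,u_i',v_j,v_j'$ for $0\le i,j<r$, and $w_0,\dots,w_{5r-5}$. Fix $M\ge F_{r^2+3}$. For all $0\le i,j<r$, with $t=i+rj$, add the following arcs.

| arc | length |
|---|---|
| $u_i\to v_j$ | $F_{t+2}$ |
| $u_i\to v_j'$ | $F_t$ |
| $u_i'\to v_j$ | $F_{t+3}$ |
| $u_i'\to v_j'$ | $F_{t+2}$ |
| $v_j\to w_{i+4j}$ | $M-F_{t+4}$ |
| $v_j'\to w_{i+4j}$ | $M-F_{t+4}+F_{t+1}$ |

(c) For each of the pairs $\{u_i,\alpha_i\}$, $\{u_i,\alpha_{i+2}\}$, $\{u_i',\alpha_{i+2}\}$, $\{u_i',\alpha_{i+3}\}$, with indices modulo $r$, and for the pair $\{\alpha_1,\alpha_2\}$, add a source with arcs of length zero to both members. For each pair $\{v,\beta\}$ with $v\in\{v_j,v_j'\}$ and $\beta\in\{\beta_j,\beta_{j+1}\}$, add a sink with arcs of length zero from both members.

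There are $(2r+1)+(9r-4)+(8r+1)=k$ points. Let $L$ exceed all finite distances, and put $\delta=\min\{1,\mathrm{dist}/L\}$. Then $\delta\in D_k$. Let $\Phi$ be the smallest face containing $\delta$, and let $\delta'\in\Phi$. Then $\delta'$ vanishes on all arcs of length zero. Moreover, the sum of $\delta'$ along any shortest path equals its value on the two ends. So two shortest paths with the same ends have the same $\delta'$-length.

Put $m_t=\delta'(e_t)$. We have $m_0=0$, and the two paths from the source of $\{\alpha_1,\alpha_2\}$ to $\beta_0$ give $m_1=m_2$. Consider an arc from the first four lines of the table, listed with length $F_s$. By (c), some source and some sink are joined by exactly two paths, one through this arc and one through $e_s$. Both paths have length $F_s$, so $\delta'$ has the value $m_s$ on this arc.

Now fix $i$ and $j$, and put $t=i+rj$ and $w=w_{i+4j}$. The paths from $u_i$ to $w$ via $v_j$ and via $v_j'$ both have length $M-F_{t+3}$. The corresponding paths from $u_i'$ both have length $M-F_{t+2}$. We claim that all four are shortest paths.

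Any other path from $u_i$ or $u_i'$ to $w$ passes through $v_g$ or $v_g'$ with $g\ne j$. Its length is at least

$$F_{i+rg}+M-F_{t'+4},\qquad\text{where }t'=t+(r-4)(g-j).$$

If $g>j$, then $i+rg\ge t'+4$, and the length is at least $M$. If $g<j$, then $t'+4\le t+2$, and the length is at least $M-F_{t+2}$. This proves the claim.

With $y=\delta'(v_j,w)$ and $y'=\delta'(v_j',w)$ we obtain

$$m_{t+2}+y=m_t+y',\qquad m_{t+3}+y=m_{t+2}+y'.$$

Hence $m_{t+3}=2m_{t+2}-m_t$ for $0\le t<r^2$, and so $m_{r^2+2}=F_{r^2+2}\,m_1$ throughout $\Phi$. Since $m_1>0$ at $\delta$, also $m_1>0$ at some vertex of $\Phi$. □

**Theorem 3.4:** (Faces and entries of the Van der Veen cone).

(i) *Every pointed rational polyhedral cone is linearly isomorphic to a face of $\mathcal V_n$ for all sufficiently large $n$. For the cone over a polytope $P$ as in Lemma 3.2, $n\ge3m+9d+10$ suffices.*

(ii) *Let $n\ge343$ and $r=\lfloor(n-1)/57\rfloor$. Then $\mathcal V_n$ has an extremal ray such that every integer matrix spanning it has an entry of absolute value at least $F_{r^2+2}/4=2^{\Omega(n^2)}$. The order of the exponent is best possible.*

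*Proof:* The second part of (i) follows from Lemmas 3.1 and 3.2. A general nonzero pointed rational cone is isomorphic to the cone over a polytope

$$Q=\Big\{\eta\ge0:B\eta=0,\ \sum_j\eta_j=1\Big\}$$

with an integer matrix $B$. Let the integer $N\ge1$ bound all $|b_{ij}|$. Introduce nonnegative variables $\eta_{j1},\dots,\eta_{jN}$, $\bar\eta_j$ and $\sigma_i$, and impose, for all $i,j,s$,

$$\eta_{js}+\bar\eta_j=1,\qquad\sum_{j,s}\eta_{js}=1,\qquad\sigma_i+\sum_j\sum_{s\le b_{ij}}\eta_{js}=1,\qquad\sigma_i+\sum_j\sum_{s\le-b_{ij}}\eta_{js}=1.$$

This system has the form required in Lemma 3.2. Its solution set is affinely isomorphic to $Q$ via $\eta_{js}=\eta_j/N$.

For (ii), note that $n\ge3(19r-2)+7$. Lemmas 3.1 and 3.3 give an extremal ray with two positive slacks of ratio $F_{r^2+2}$. For an integer matrix the smaller slack is at least 1, and the larger one is a signed sum of four entries. Lemma 2.3 gives the matching upper bound. □

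## 4 Applications

We now relate the cones to the TSP. The first theorem contains the symmetric case of Demidenko's theorem [8] and the theorem of Van der Veen [12]. It also allows the two conditions to be mixed freely from gap to gap. Like the classical proofs (cf. [3]), ours uses the *2-exchange*: replacing two arcs $a\to a'$ and $b\to b'$ of a tour, with four distinct ends, by the edges $\{a,b\}$ and $\{a',b'\}$ gives another tour.

**Theorem 4.1:** *For every coloring $\chi$, every matrix in $K_\chi$ is pyramidally solvable.*

*Proof:* Draw city $i$ at the point $(i,\pm\, i(n+1-i))$, with the plus sign if $i$ is red. These points lie on the boundary of a strictly convex region. Draw arcs as straight segments. For $i<j<k<l$, the two diagonals of the quadrangle on these cities are exactly the edges on the right side of the applicable inequality (1) or (2).

Among all optimal tours $\tau$ choose one that minimizes $\sum_i|i-\tau(i)|$. Suppose that two ascending arcs cross, or two descending arcs cross, and let $i<j<k<l$ be their ends. A 2-exchange replaces them by $\{i,j\}$ and $\{k,l\}$. This does not increase the cost, and it decreases the sum by $2(k-j)$, a contradiction. Hence the maximal ascending paths of $\tau$ are pairwise disjoint curves, and so are the maximal descending paths.

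Call a city a *peak* if both its neighbors in $\tau$ are smaller, and let $b$ be the smallest peak. Let $P$ be the maximal ascending path into $b$, starting at $a$. Let $Q$ be the maximal descending path out of $b$, ending at $a'$. If $a=a'$, then $P$ and $Q$ form the whole tour, which is pyramidal.

Otherwise we may assume $a<a'$, by reversing the tour. Let $P'$ be the maximal ascending path out of $a'$, and let $Q'$ be the maximal descending path into $a$. The upper ends of $P'$ and $Q'$ are peaks different from $b$, and hence larger than $b$. So all four paths are graphs of continuous functions over the interval $[a',b]$.

At abscissa $a'$, the path $P'$ lies above $P$ exactly if $a'$ is red. At abscissa $b$, it lies above $P$ exactly if $b$ is blue. Since the paths are disjoint, $\chi(a')\ne\chi(b)$. On the other hand, $Q$ lies above $Q'$ at $a'$ exactly if $a'$ is red, and at $b$ exactly if $b$ is red. This gives $\chi(a')=\chi(b)$, a contradiction. □

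**Theorem 4.2:** (Maximality). *For every symmetric matrix $B\notin K_\chi$ there is a $C\in K_\chi$ such that $B+C$ is not pyramidally solvable. Hence $K_\chi$ is a maximal convex set of pyramidally solvable symmetric matrices. The $2^{n-3}$ choices of gap types give pairwise different cones.*

*Proof:* By Lemma 2.2, $s_B(i,j,j+1,l)<0$ for some $i,j,l$. We construct a matrix $E$ with two properties.

(a) All basic slacks of $E$ at gap $j$ are nonnegative, and $s_E(i,j,j+1,l)=0$.

(b) Every cheapest pyramidal tour for $E$ contains the edges $\{i,j\}$ and $\{j+1,l\}$, and a 2-exchange replaces them by the two edges on the right side of the inequality for $(i,j,j+1,l)$.

Entries of $E$ that are not listed are zero. In a pyramidal tour, every city other than $1$ and $n$ has exactly one smaller neighbor and one larger neighbor, and these cities can be distributed arbitrarily over the two branches.

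*(Case 1).* If $\chi(j)=\chi(j+1)$, put

$$e_{j,j+1}=-3,\qquad e_{ij}=e_{i,j+1}=e_{jl}=e_{j+1,l}=-1.$$

All slacks at gap $j$ vanish. A pyramidal tour without the edge $\{j,j+1\}$ costs at least $-4$. One with this edge costs at least $-5$, with equality exactly if $i,j,j+1,l$ are consecutive on one branch. Such pyramidal tours exist, and in each of them the 2-exchange produces $\{i,j+1\}$ and $\{j,l\}$.

*(Case 2).* If $\chi(j)\ne\chi(j+1)$, put

$$e_{p,j+1}=-3\quad\forall p<j,\qquad e_{ij}=e_{j+1,l}=-1,\qquad e_{il}=-2.$$

The entries $e_{p,j+1}$ do not occur in the inequalities at gap $j$, and (a) follows. A pyramidal tour with the edge $\{j,j+1\}$ uses no entry $-3$ and costs at least $-4$. In every other pyramidal tour, $j$ and $j+1$ lie on different branches. Such a tour uses exactly one entry $-3$ and cannot contain $\{i,l\}$. It costs at least $-5$, with equality exactly if it contains $\{i,j\}$ and $\{j+1,l\}$. Again such tours exist. The two edges lie on different branches, so the 2-exchange produces $\{i,l\}$ and $\{j,j+1\}$.

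In both cases put

$$C_0=E+M\sum_{t\ne j}Z^{(t)},$$

with the cut matrices from the proof of Lemma 2.4. For large $M$ we have $C_0\in K_\chi$, and $s_{C_0}(i,j,j+1,l)=0$. Every pyramidal tour has cost 2 for each cut matrix, so $C_0$ and $E$ have the same cheapest pyramidal tours.

For small $\varepsilon>0$, every cheapest pyramidal tour for $C_0+\varepsilon B$ is one of these tours. By (b), a 2-exchange changes its cost by $\varepsilon s_B(i,j,j+1,l)<0$. Hence no pyramidal tour is optimal, and $C=C_0/\varepsilon$ is as required. A convex set that contains $K_\chi$ and $B$ also contains $(B+C)/2$, which proves maximality.

Finally, the matrix $C_0$ of Case 1 violates the inequality (2) for $(i,j,j+1,l)$. So two cones are different whenever their types differ at some gap. □

**Corollary 4.3:** *Let $n\ge58$, and let $\mathcal G$ be a set of symmetric $n\times n$ matrices. Suppose that the cone generated by $\mathcal G$ and the sum matrices contains $K_\chi$ and consists of pyramidally solvable matrices. Then $|\mathcal G|\ge4^{n-O(\log n)}$. If $\chi$ is nonconstant on $\{4,\dots,n-3\}$, then $|\mathcal G|\ge2^{\Omega(n^2)}$. If $K_\chi=\mathcal V_n$, $n\ge343$ and all members of $\mathcal G$ are integer, then one of them has an entry of absolute value $2^{\Omega(n^2)}$.*

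*Proof:* By Theorem 4.2 the generated cone equals $K_\chi$. Hence every extremal ray is spanned by a member of $\mathcal G$, and Theorems 2.6 and 3.4 apply. □

## 5 Conclusion

The $O(n^2)$ generators of the symmetric Monge cone have no counterpart of polynomial size for any $K_\chi$, nor for any pyramidally solvable cone of symmetric matrices that contains one. For Demidenko matrices the generators still have entries 0 and 1, but about $4^n$ of them are needed. For Van der Veen matrices, both their number and their largest integer entry are $2^{\Theta(n^2)}$.

These bounds concern characterizations by a single cone. They do not exclude arguments that split a class into many cases. Nor do we claim that the cones $K_\chi$ are the only maximal ones. It remains open whether some maximal cone of pyramidally solvable symmetric matrices contains the symmetric Monge matrices and has only polynomially many extremal rays.

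## References

[1] Avis D (1980) On the extreme rays of the metric cone. Canadian Journal of Mathematics 32:126–144

[2] Baki MF, Kabadi SN (1999) Pyramidal traveling salesman problem. Computers & Operations Research 26:353–369

[3] Burkard RE, Deineko VG, van Dal R, van der Veen JAA, Woeginger GJ (1998) Well-solvable special cases of the traveling salesman problem: A survey. SIAM Review 40:496–546

[4] Çela E, Deineko VG, Woeginger GJ (2016) New special cases of the quadratic assignment problem with diagonally structured coefficient matrices. arXiv:1609.06223

[5] Çela E, Deineko VG, Woeginger GJ (2023) Recognising permuted Demidenko matrices. arXiv:2302.05191

[6] Deineko VG, Klinz B, Tiskin A, Woeginger GJ (2014) Four-point conditions for the TSP: The complete complexity classification. Discrete Optimization 14:147–159

[7] De Loera JA, Onn S (2006) All linear and integer programs are slim 3-way transportation programs. SIAM Journal on Optimization 17:806–821

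[8] Demidenko VM (1976) A special case of travelling salesman problems (in Russian). Izv Akad Nauk BSSR, Ser Fiz-Mat Nauk 5:28–32

[9] Demidenko VM, Rudolf R (1997) A note on Kalmanson matrices. Optimization 40:285–294

[10] Graham RL, Yao AC, Yao FF (1980) Information bounds are weak in the shortest distance problem. Journal of the ACM 27:428–444

[11] Rudolf R, Woeginger GJ (1995) The cone of Monge matrices: Extremal rays and applications. ZOR – Mathematical Methods of Operations Research 42:161–168

[12] van der Veen JAA (1994) A new class of pyramidally solvable symmetric traveling salesman problems. SIAM Journal on Discrete Mathematics 7:585–592
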